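\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{Thm}{Theorem}
\newtheorem{Lemm}{Lemma}
\newtheorem{Assump}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bnu}{\boldsymbol{\nu}}

\title{Lower Bounds and a Dimension-Free Linear Rate for\\ Decentralized Composite Optimization with Gaussian Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how fast a directed network can solve a composite consensus problem with random data. Each agent holds a $\mu$-strongly convex, $L$-smooth function and an arbitrary convex $B$-Lipschitz function. The latter is translated by an independent Gaussian vector with standard deviation $\sigma$ per coordinate. Let $\Lambda=B/(\mu\sigma)$ be large, and fix $L/\mu$ and the number of agents. In dimension of order $\Lambda^2$, we construct a problem on which, with probability above $1/2$, every span method with bounded, possibly adaptive, coefficients needs $\Omega(\Lambda)$ iterations to halve its error from some starting point. With preset coefficients, relative accuracy $\varepsilon$ from all starting points with confidence $1-\eta$ requires $\Omega(\Lambda\eta^{-1/2}\log(1/\varepsilon))$ iterations. Both bounds are attained, \emph{with constants independent of the dimension}, by a method that uses one network-wide sum per iteration. Without the shifts, a dimension-free linear rate is known to be impossible. For unrestricted randomized algorithms we prove a weaker bound of $\Omega(\sqrt\Lambda)$ oracle calls.
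\end{abstract}

\section{Introduction}

Let $n\ge2$ agents, linked by a strongly connected directed network, share the task
\begin{equation}\label{P}
\mathop{\rm minimize}_{x\in\R^p}\ f(x)\triangleq\sum_{i=1}^n\big(s_i(x)+r_i(x-b_i)\big).
\end{equation}
Agent $i$ accesses the smooth, strongly convex function $s_i$ through its gradient, and the convex Lipschitz function $r_i$ through its proximal map. The functions are chosen first. The shifts $b_i\sim\mathcal N(0,\sigma^2I_p)$ are then drawn independently, and the shifted problem is the one to be solved.

This model is suggested by the work of Zeng, He and Wang \cite{ZHW}, who extended PG-EXTRA \cite{Shi} to directed networks under the name PG-ExtraPush. Their Theorem~3 states a linear rate with a dimension-free factor, and asks of the $r_i$ only convexity and bounded subgradients. Their experiments show linear convergence on random data. In the first one, the nonsmooth terms are $\|x-b_i\|$ with Gaussian $b_i$.

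Such a rate cannot hold for all data. Building on \cite{WS}, Alghunaim, Ryu, Yuan and Sayed \cite{ARYS} proved that agent-specific nonsmooth terms force $\Omega(\varepsilon^{-1/2})$ iterations for objective accuracy $\varepsilon$, when the dimension grows with $1/\varepsilon$.\footnote{There is no formal conflict with \cite[Theorem 3]{ZHW}, whose parameter conditions cannot be met as printed. In the notation of that paper they require $\bar\mu>\sqrt{6c_1}\,\bar L$, whereas the definitions give $c_1\ge1$ and $\bar\mu\le\mu_s\le L_s\le\bar L$.} On the other hand, generic perturbations produce quadratic growth \cite{BDL,DIL}, and growth conditions make restarted primal-dual methods converge linearly \cite{Fercoq}. These genericity theorems do not bound the growth constant. Smoothed analysis \cite{ST} gives condition numbers for linear programming that are polynomial in the dimension \cite{DST}, and it has recently been applied to smooth objectives with randomly perturbed Hessians \cite{CC}.

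The present paper determines how much of the rate proposed in \cite{ZHW} is available for \eqref{P}. The governing quantity is $\Lambda=B/(\mu\sigma)$, where $B$ bounds the subgradients and $\mu$ is the modulus of strong convexity. Averaging $r_i$ over its shift would give a $(B/\sigma)$-smooth function, so one might expect $\sqrt\Lambda$ iterations per digit. For span methods with bounded coefficients and worst-case starting points, the answer is instead of order $\Lambda$, when $n$ and the condition number of the $s_i$ are fixed. Two points separate this result from earlier work.
\begin{enumerate}
\item {\bf On the lower bounds.} The hard functions must be chosen before the noise, so the worst-case bound of \cite{ARYS} does not apply. We use many planes, each containing two nearly parallel kinks. The noise deactivates most of them, but enough survive to support a Chebyshev argument. A second construction gives $\Omega(\sqrt\Lambda)$ for arbitrary randomized algorithms.
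\item {\bf On the matching upper bound.} We prove global quadratic growth of the dual objective with a constant that does not involve $p$. No polyhedral or semialgebraic structure is assumed. The main tool (Lemma~\ref{L:area}) says that after a Gaussian tilt, every triangle of near-minimizers has small symplectic area. To our knowledge this lemma and the resulting dimension-free rate are new.
\end{enumerate}

Section~\ref{S:prob} describes the network and the dual problem, and Section~\ref{S:alg} defines the algorithms. The theorems and their proofs are in Section~\ref{S:main}. Section~\ref{S:end} records what is left open.

\textbf{Notation:} Bold letters stack the agents' vectors, as in $\by=(y_1,\dots,y_n)\in\R^{np}$, and $n\times n$ matrices act on them blockwise. The norm $\|\cdot\|$ is Euclidean, and $\|\by\|_Q^2=\langle\by,Q\by\rangle$. The conjugate of a function $r$ is $r^*$. We write $\prox_{\alpha,i}$ for the proximal map of $\alpha r_i(\cdot-b_i)$.

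\section{Problem reformulation}\label{S:prob}

\subsection{Network}

\begin{Assump}\label{A:net}
The network is strongly connected and has $n\ge2$ agents.
\end{Assump}

A mixing matrix $A$ is column stochastic, and is positive exactly on the arcs and the diagonal. Our lower bounds treat communication as free, so they hold on every network. The matching algorithm needs one sum of the agents' vectors per iteration. Given a spanning in-tree and out-tree with a common root, this takes at most $2(n-1)$ rounds of one-way messages.

\subsection{Problem with dual notation}

Let the functions satisfy Assumption~\ref{A:fun} below. Put $s=\sum_is_i$ and $m=n\mu$, so that $s$ is $m$-strongly convex and $nL$-smooth. Define
\begin{align}
\mathcal L(x,\by)&=s(x)+\sum_i\big(\langle y_i,x-b_i\rangle-r_i^*(y_i)\big),\nonumber\\
D_\bb(\by)&=-\min_x\mathcal L(x,\by)=\sum_ir_i^*(y_i)+s^*\Big(-\sum_iy_i\Big)+\langle\bb,\by\rangle.\label{dual}
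\end{align}
The shifts thus tilt the dual objective linearly. On its domain, $\|y_i\|\le B$ for all $i$.

Let $x^*$ solve \eqref{P}. By the sum rule there are $y_i^*\in\partial r_i(x^*-b_i)$ with $\nabla s(x^*)+\sum_iy_i^*=0$. Such a $\by^*$ minimizes $D_\bb$, with value $-f(x^*)$. The dual gap $G=D_\bb-\min D_\bb$ splits as
\begin{equation}\label{split}
G(\by)=\sum_i\psi_i(y_i)+\chi\Big(\sum_i(y_i-y_i^*)\Big),
\qquad \frac{\|z\|^2}{2nL}\le\chi(z)\le\frac{\|z\|^2}{2m}.
\end{equation}
Here $\psi_i(y)=r_i^*(y)-r_i^*(y_i^*)-\langle x^*-b_i,y-y_i^*\rangle$ is convex and nonnegative, and
\[
\chi(z)=s^*(\nabla s(x^*)-z)-s^*(\nabla s(x^*))+\langle x^*,z\rangle.
\]
The bounds on $\chi$ hold because $s^*$ is $1/(nL)$-strongly convex and $1/m$-smooth.

\section{Development of Algorithms}\label{S:alg}

\subsection{Span Methods}

A \emph{span method} receives a starting pair $(x^0,\by^0)$. It keeps a shared list of \emph{residuals}, which at first contains only $\rho=\sum_i(\nabla s_i(x^0)+y_i^0)$. In one iteration, each agent $i$ appends finitely many vectors of the form
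\begin{equation}\label{span}
\nabla s_i(x^0+v)-\nabla s_i(x^0)\qquad\text{or}\qquad
\prox_{\alpha,i}(x^0+\alpha y_i^0+v)-x^0.
\end{equation}
In each call, $\alpha>0$ and $v$ is a linear combination of the residuals listed before this iteration. The estimate $x^t$ is $x^0$ plus a linear combination of the residuals available after $t$ iterations. If $g$ is the subgradient produced by a proximal call, then $g-y_i^0$ is also a combination of residuals.

The method is \emph{bounded} if, for each problem and each iteration, the number of calls, the coefficients and the numbers $1/\alpha$ have bounds independent of the starting pair. Subject to this, they may be chosen adaptively, even with full knowledge of the problem.

The method is \emph{oblivious} if all these numbers are preset. They may depend on the network and on the numerical parameters in our theorems, but not on the functions, the shifts or the starting pair.

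\subsection{Special Cases: PG-ExtraPush, PG-EXTRA and Restarted Smoothing}

With $\bar A=(I+A)/2$, the recursion of PG-ExtraPush reads \cite{ZHW}
\begin{equation}\label{push}
{\bf z}^{t+1}=\bar A{\bf z}^t-\bnu^t-\alpha\big(\nabla{\bf s}(\bx^t)+\bg^{t+1}\big),\qquad
\bnu^{t+1}=\bnu^t+(I-\bar A){\bf z}^{t+1},
\end{equation}
where $z_i^t=w_i^tx_i^t$, $g_i^t\in\partial r_i(x_i^t-b_i)$ and $\sum_i\nu_i^0=0$. Suppose the push-sum weights are stationary, $Aw=w$, as they are from the outset when $A$ is doubly stochastic. Started from $x_i^0=x^0$ and $\nu_i^0=-\alpha(\nabla s_i(x^0)+y_i^0-\rho/n)$, this is an oblivious span method with proximal steps $\alpha/w_i$. For symmetric $A$ and $w_i=1$ it is PG-EXTRA.

For the upper bound we restart Nesterov's smoothing method \cite{Nes}, written in the form of \cite{Tseng}. Given $\gamma>0$ and an integer $T$, put $M=n(L+1/\gamma)$. A \emph{cycle} from $(\hat x,\hat\by)$ sets $z^0=\bar x^0=\hat x$ and computes, for $k=1,\dots,T$,
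\begin{equation}\label{alg}
\left\{\begin{aligned}
u^k&=\tfrac{k-1}{k+1}\bar x^{k-1}+\tfrac2{k+1}z^{k-1},\\
g_i^k&=\hat y_i+\gamma^{-1}\big(u^k-\prox_{\gamma,i}(u^k+\gamma\hat y_i)\big),\\
z^k&=z^{k-1}-\tfrac k{2M}\textstyle\sum_i\big(\nabla s_i(u^k)+g_i^k\big),\\
\bar x^k&=\tfrac{k-1}{k+1}\bar x^{k-1}+\tfrac2{k+1}z^k.
\end{aligned}\right.
\end{equation}
The next cycle starts from $\bar x^T$ and $\bar\by=\frac2{T(T+1)}\sum_kk\,\bg^k$. The first cycle starts from $(x^0,\by^0)$, and $x^t$ is the primal output of the last completed cycle ($x^0$ if there is none). This too is an oblivious span method.

\section{Complexity Analysis}\label{S:main}

\subsection{Assumptions}

\begin{Assump}\label{A:fun}{\bf (objective functions)}
Each $s_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient. Each $r_i:\R^p\to\R$ is convex and $B$-Lipschitz.
\end{Assump}

\begin{Assump}\label{A:noise}{\bf (random shifts)}
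The vectors $b_i\sim\mathcal N(0,\sigma^2I_p)$ are independent, and the functions $s_i,r_i$ do not depend on them.
\end{Assump}

Assumption~\ref{A:fun} is Assumption~3 of \cite{ZHW} with strong convexity in place of quasi-strong convexity, which refers to one fixed minimizer. Nonzero means can be absorbed into the $r_i$. Note that $\sigma$ is measured per coordinate, so $\|b_i\|$ is about $\sigma\sqrt p$.

For $0<\eta\le1$, we use the quantities
\[
\kappa=\frac L\mu,\qquad \Lambda=\frac B{\mu\sigma},\qquad
R_\eta^2=\|x^0-x^*\|^2+\frac{\eta\sigma^2}{B^2}\|\by^0-\by^*\|^2 .
\]
By Theorem~\ref{T:growth}, $\by^*$ is almost surely unique. All theorems are stated under Assumptions~\ref{A:net}--\ref{A:noise}.

\subsection{Main Results}

We begin with the lower bounds. In both of them $s_i(x)=\frac\mu2\|x\|^2$ for all $i$, and $r_i=0$ for $i\ge3$.

\begin{Thm}[lower bound for span methods]\label{T:span}
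Let $\Lambda\ge31n$ and $p\ge2(\Lambda/n)^2$.
\begin{enumerate}
\item[(i)] There are $r_1,r_2$ for which the following holds with probability greater than $1/2$. Every bounded span method has a starting pair with
\[
\|x^t-x^*\|\ge\tfrac12R_1>0\qquad\text{for all }t\le\Lambda/(31n).
\]
\item[(ii)] Fix $0<\eta\le1/2$, $t\ge1$ and an oblivious span method. There are $r_1,r_2$ such that, with probability greater than $\eta$, some starting pair has
\[
\|x^t-x^*\|\ge\tfrac12\exp\big(-9n\sqrt\eta\,t/\Lambda\big)R_\eta>0.
\]
\end{enumerate}
\end{Thm}

The starting pairs depend on the shifts and lie close to the solution. Theorem~\ref{T:span} therefore limits guarantees that are proportional to the initial error, including local ones. The next bound is smaller, but it involves no starting pair and no restriction on the algorithm.

\begin{Thm}[lower bound for all algorithms]\label{T:all}
Let $N=\lfloor\sqrt{\Lambda/(20n)}\rfloor\ge40$ and $p\ge2N$. Consider a randomized algorithm that knows $\bb$ and the $s_i$, and makes at most $N/40-1$ oracle calls. Each call returns the value, the least-norm subgradient and a proximal point of one $r_i$, for a point and step size of the algorithm's choice. Then there are $r_1,r_2$ for which its output $\hat x$ satisfies $\|\hat x-x^*\|>\sigma/4$ with probability greater than $1/2$.
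\end{Thm}

The remaining two theorems show that no choice of functions, in any dimension, improves the order of Theorem~\ref{T:span} in $\Lambda$ and $\eta$.

\begin{Thm}[dimension-free dual growth]\label{T:growth}
Let $0<\eta<1$ and $K=8n^2L+2500\,n^3\mu\Lambda^2/\eta$. With probability at least $1-\eta$,
\begin{equation}\label{growth}
\|\by-\by^*\|^2\le K\,G(\by)\qquad\text{for all }\by\in\R^{np}.
\end{equation}
\end{Thm}

\begin{Thm}[dimension-free linear rates]\label{T:rate}
On the event \eqref{growth}, the following hold from every start.
\begin{enumerate}
\item[(i)] With $\gamma=1/(4K)$ and $T=\lceil8\sqrt{(L+4K)/\mu}\,\rceil$, the restarted method \eqref{alg} satisfies
\[
\|x^t-x^*\|\le2^{-\lfloor t/T\rfloor}R_\eta,
\qquad T\le47n\sqrt\kappa+800\,n^{3/2}\Lambda/\sqrt\eta.
\]
\item[(ii)] If $A$ is symmetric and $0<\alpha<\lambda_{\min}(\bar A)/L$, then PG-EXTRA converges to $x^*$ R-linearly with factor at most $1-c/(1+\Lambda^2/\eta)$. Here $c>0$ depends only on $A,\alpha,\mu,L$.
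\end{enumerate}
\end{Thm}

Fix $n$ and $\kappa$, and let $\Lambda\ge31n$, $\eta\le1/2$ and $\varepsilon\le1/4$. Suppose we require, for all admissible functions in every dimension, that with probability $1-\eta$ the bound $\|x^t-x^*\|\le\varepsilon R_\eta$ holds for all starting pairs. By Theorems~\ref{T:span}(ii) and~\ref{T:rate}(i), the best oblivious span method needs
\[
t=\Theta\Big(\frac{B}{\mu\sigma\sqrt\eta}\log\frac1\varepsilon\Big)
\]
iterations. The upper bound does not rely on a good dual guess, since $\by^0=0$ gives $R_\eta^2\le\|x^0-x^*\|^2+n\sigma^2$.

\subsection{Proofs}

\subsubsection{Proof of Theorem \ref{T:span}}

Two lines at a small angle are a familiar slow example for splitting methods \cite{Bau}. We first estimate how often such a pair survives the noise, and then show that a span method acts on the survivors as a polynomial.

Take $J\le(\Lambda/n)^2$ disjoint coordinate planes. Assign to plane $j$ an acute angle $\theta_j$, and call $\sin^2\theta_j\in(0,\frac12]$ its \emph{type}. In the coordinates of that plane let $a_j=(\cos\theta_j,\sin\theta_j)$ and $a_j'=(-\cos\theta_j,\sin\theta_j)$. Set
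\begin{equation}\label{hard}
r_1(x)=\delta\sum_j|\langle a_j,x\rangle|,\qquad
r_2(x)=\delta\sum_j|\langle a_j',x\rangle|,\qquad\delta=m\sigma .
\end{equation}
Both functions have Lipschitz constant $\delta\sqrt J\le B$, and the problem separates over the planes. Within one plane, $y_1^*=\xi a$ and $y_2^*=\xi'a'$ for unique $\xi,\xi'\in[-\delta,\delta]$. Call the plane \emph{active} if $|\xi|,|\xi'|<\delta$. In that case $\langle a,x^*-b_1\rangle=\langle a',x^*-b_2\rangle=0$.

\begin{Lemm}\label{L:active}
The planes are active independently, and a plane of type $\lambda$ is active with probability at least $\lambda/2$.
\end{Lemm}
{\bf Proof.}
Different planes involve disjoint coordinates of $\bb$. Put $\beta=\langle a,b_1\rangle$ and $\beta'=\langle a',b_2\rangle$. Solving $\langle a,x\rangle=\beta$, $\langle a',x\rangle=\beta'$ and $mx+\xi a+\xi'a'=0$ gives
\[
\xi-\xi'=-\frac{m(\beta-\beta')}{2(1-\lambda)},\qquad
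\xi+\xi'=-\frac{m(\beta+\beta')}{2\lambda}.
\]
If both numbers are below $\delta$ in modulus, this solution is optimal and the plane is active. The condition reads $|Z|<\sqrt2(1-\lambda)$ and $|Z'|<\sqrt2\lambda$ for independent standard normal $Z,Z'$. The function $u\mapsto\Pr(|Z|<u)$ is concave on $[0,\infty)$ and exceeds $1/2$ at $u=1/\sqrt2$. Hence the two probabilities are at least $1/2$ and $\lambda$. \hfill$\Box$

\begin{Lemm}\label{L:poly}
Select some active planes, with types $\lambda_k$, and numbers $c_k$. Let $(x^0,\by^0)$ equal $(x^*,\by^*)$, except that in the $k$-th selected plane
\[
x^0-x^*=(0,c_k),\qquad
y_1^0-y_1^*=-\frac{mc_k}{2\sqrt{\lambda_k}}\,a_k,\qquad
y_2^0-y_2^*=-\frac{mc_k}{2\sqrt{\lambda_k}}\,a_k'.
\]
Fix $t$ and a bounded span method. If $\|c\|$ is small enough, there is a polynomial $q$ of degree at most $t$ with $q(0)=1$ and
\begin{equation}\label{poly}
\|x^t-x^*\|^2\ge\sum_kc_k^2\,q(\lambda_k)^2,\qquad
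R_\eta^2\le\|c\|^2\Big(1+\frac{\eta n^2}{2\Lambda^2\min_k\lambda_k}\Big).
\end{equation}
For an oblivious method, $q$ does not depend on the types, the shifts or $c$.
\end{Lemm}
{\bf Proof.}
The bound on $R_\eta$ is immediate from the definition. We claim that after $l\le t$ iterations, every residual vanishes outside the selected planes and equals
\begin{equation}\label{form}
c_k\Big(\sqrt{\lambda_k(1-\lambda_k)}\;q_1(\lambda_k),\ \lambda_k\,q_2(\lambda_k)\Big)
\end{equation}
in the $k$-th one. Here $q_1,q_2$ have degree less than $l$ and are the same for all $k$. We also claim that every residual has norm $O(\|c\|)$.

For $l=0$ this holds because $a_k+a_k'=(0,2\sqrt{\lambda_k})$ gives $\rho=0$. Consider a call \eqref{span} with $v$ of the form \eqref{form}. A gradient call returns $\mu v$, and a proximal call of an agent $i\ge3$ returns $v$.

Now take a proximal call of agent $1$. Outside the selected planes its argument is $x^*+\alpha y_1^*$, so the residual there is zero. In a selected plane write $y_1^0=\xi^0a$. The proximal map is the projection onto the line $\langle a,x-b_1\rangle=0$ provided that
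\[
\big|\xi^0+\alpha^{-1}\langle a,x^0-x^*+v\rangle\big|\le\delta .
\]
This holds for small $\|c\|$, because the plane is active and the method is bounded. The new residual is then $v-\langle a,x^0-x^*+v\rangle a$, and
\[
\langle a,x^0-x^*+v\rangle=c_k\sqrt{\lambda_k}\,
\big[1+\lambda_kq_2(\lambda_k)+(1-\lambda_k)q_1(\lambda_k)\big].
\]
So it has norm $O(\|c\|)$ and the form \eqref{form}, with degrees less than $l+1$. For agent $2$, only the sign of $\cos\theta$ changes. This proves both claims.

The second coordinate of $x^t-x^*$ in plane $k$ is therefore $c_kq(\lambda_k)$, with $q(\lambda)=1+\lambda q_2(\lambda)$. The recursion for the polynomials uses only $\mu$ and the coefficients of the method. \hfill$\Box$

The next lemma is classical in the theory of Krylov methods \cite{Green}. We include its proof to fix the constants.

\begin{Lemm}\label{L:cheb}
Let $0<\lambda_0\le1/8$, $t\ge1$, and $\lambda_k=\lambda_0+(\frac12-\lambda_0)\sin^2\frac{k\pi}{2t}$ for $0\le k\le t$. There are weights $\pi_k>0$ with sum $1$ such that $\sum_k\pi_kq(\lambda_k)^2\ge e^{-8t\sqrt{\lambda_0}}$ whenever $\deg q\le t$ and $q(0)=1$.
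\end{Lemm}
{\bf Proof.}
Let $l_k$ be the Lagrange basis for these nodes, so that $l_k(0)$ has sign $(-1)^k$. The degree-$t$ Chebyshev polynomial, evaluated at $(1+2\lambda_0-4\lambda)/(1-2\lambda_0)$, equals $(-1)^k$ at $\lambda=\lambda_k$. Its value at $\lambda=0$ is therefore
\[
S\triangleq\sum_k|l_k(0)|\le\Big(\frac{1+\sqrt{2\lambda_0}}{1-\sqrt{2\lambda_0}}\Big)^t\le e^{4t\sqrt{\lambda_0}} .
\]
Put $\pi_k=|l_k(0)|/S$. Then $1=q(0)\le S\sum_k\pi_k|q(\lambda_k)|$, and Cauchy--Schwarz gives the result. \hfill$\Box$

{\bf Proof of part (i).}
Let $t=\lfloor\Lambda/(31n)\rfloor$ and $\lambda_0=1/(64t^2)$. The nodes of Lemma~\ref{L:cheb} satisfy $\lambda_k\ge\lambda_0+k^2/(4t^2)\ge(k+1)^2\lambda_0$. In \eqref{hard}, use $\lceil4\sqrt{k+1}/\lambda_k\rceil$ planes of type $\lambda_k$. Their total number is at most
\[
\frac5{\lambda_0}\sum_{j\ge1}j^{-3/2}\le960\,t^2\le(\Lambda/n)^2 .
\]
By Lemma~\ref{L:active}, the probability that some type has no active plane is at most
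\[
\sum_{j\ge1}e^{-2\sqrt j}<\int_0^\infty e^{-2\sqrt u}\,du=\tfrac12 .
\]
Outside this event, select one active plane of each type, and let $c_k$ be a small common multiple of $\sqrt{\pi_k}$. Lemmas~\ref{L:poly} and~\ref{L:cheb} give $\|x^l-x^*\|^2\ge e^{-1}\|c\|^2$ for all $l\le t$, while $R_1^2\le(1+\frac{32}{961})\|c\|^2$. This proves (i). \hfill$\Box$

{\bf Proof of part (ii).}
Let $J=\lfloor(\Lambda/n)^2\rfloor$ and $\lambda_0=4\eta/J$, and let $q$ be the polynomial of the method. By Lemma~\ref{L:cheb}, some $\lambda\in[\lambda_0,\frac12]$ satisfies
\[
|q(\lambda)|\ge e^{-4t\sqrt{\lambda_0}}\ge e^{-9n\sqrt\eta\,t/\Lambda}.
\]
Give all $J$ planes this type. One of them is active with probability at least $1-e^{-2\eta}>\eta$. Apply Lemma~\ref{L:poly} to that plane alone. Then \eqref{poly} gives $R_\eta^2\le\frac98\|c\|^2$, and (ii) follows. \hfill$\Box$

\subsubsection{Proof of Theorem \ref{T:all}}

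We show that an accurate output would reveal the rank of a random projection. Lower bounds of this kind for matrix-vector queries, based on rotational invariance, appear in \cite{SWYZ,BHSW}.

We may assume $p=2N$, since the functions can ignore any further coordinates. Let $W_1,W_2$ be independent, uniformly distributed matrices with $N-2$ and $N$ orthonormal columns. Set $r_i(x)=B\|W_i^Tx\|$ for $i=1,2$, and put $W=(W_1,W_2)$ and $\beta=(W_1^Tb_1,W_2^Tb_2)$. Given $W$, we have $\beta\sim\mathcal N(0,\sigma^2I)$.

\textbf{1) The minimizer usually solves $W^Tx=\beta$.}
Let $\xi=-m(W^TW)^{-1}\beta$ and $x=-W\xi/m$. Then $W^Tx=\beta$ and $mx+W\xi=0$, so $x=x^*$ whenever $\|\xi\|\le B$.

A diagonal entry of $(W^TW)^{-1}$ is the inverse squared distance from one column to the span of the others. Given the others, that column is uniform on the unit sphere of a subspace of dimension $d\in\{N+1,N+3\}$. The distance is the length of its projection onto a three-dimensional subspace of this space. Its square has law ${\rm Beta}(\frac32,\frac{d-3}2)$, whose reciprocal has mean $d-2\le N+1$. Hence
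\[
\E\|\xi\|\le m\sigma\,\E\tr(W^TW)^{-1}\le2m\sigma N^2\le B/10 .
\]
Thus $W^Tx^*=\beta$ with probability at least $9/10$.

\textbf{2) A test for the rank.}
Reveal $W_2$ to the algorithm. An oracle call to $r_1$ at $v$ can be answered from $Pv$, where $P=W_1W_1^T$. After the algorithm's $t$ calls, use one more product with $P$ to compute $\|W^T\hat x-\beta\|^2$, and \emph{accept} if it is at most $\sigma^2/8$. By step 1,
\begin{equation}\label{accept}
\Pr(\text{accept})\ge\Pr(\|\hat x-x^*\|\le\sigma/4)-\tfrac1{10}.
\end{equation}
Now run the same test when $W_1$ has $N+2$ columns. The range of $W^T$ then has codimension two, so the squared distance from $\beta$ to it is $\sigma^2$ times a chi-square variable with two degrees of freedom. The test accepts with probability at most $1-e^{-1/16}\le1/16$.

\textbf{3) The two ranks are hard to distinguish.}
The span of the previous queries and answers is invariant under $P$, and $P$ is known on it. We may therefore assume that each query is a unit vector orthogonal to this span. After $j$ queries the span has dimension $2j$ almost surely. By rotational invariance and induction, the restriction of $P$ to its orthogonal complement is conditionally a uniform projection of rank $N-j\mp2$.

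The answer to the next query $v$ is $\zeta v+\sqrt{\zeta(1-\zeta)}\,u$. In both cases $u$ is independent of $\zeta$ and uniform among unit vectors orthogonal to $v$ and to the span. With $a=(N-j-2)/2$, the law of $\zeta$ is ${\rm Beta}(a,a+2)$ in the first case and ${\rm Beta}(a+2,a)$ in the second. The Kullback--Leibler divergence between these laws is
\[
2\,\E\log\frac{1-\zeta}{\zeta}=\frac2a+\frac2{a+1}\le\frac8{N-j-2}.
\]
Since $N\ge40(t+1)$, the chain rule bounds the divergence between the transcripts by $8(t+1)/(N-t-2)\le4/19$. By Pinsker's inequality, the acceptance probabilities differ by less than $1/3$.

Together with \eqref{accept}, this gives $\Pr(\|\hat x-x^*\|\le\sigma/4)<\frac1{10}+\frac1{16}+\frac13<\frac12$. The probability is an average over $W$, so the same bound holds for some fixed $W$. \hfill$\Box$

\subsubsection{Proof of Theorem \ref{T:growth}}

The proof has three steps. We bound a symplectic part of the Hessian of any convex Lipschitz function. We then convert this into a bound on triangles of near-minimizers. Finally, we show that slow growth of $G$ would produce a forbidden triangle.

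We use Alexandrov's theorem: a convex function on $\R^d$ has a second-order Taylor expansion at almost every point \cite[Section 6.4]{EG}. The identity in the next proof is a case of the isometry for the Gaussian divergence \cite[Section 1.3]{Nua}.

\begin{Lemm}\label{L:gauss}
Let $U:\R^d\to\R$ be convex and Lipschitz, with Hessian $H$ almost everywhere. Let $\Omega^T=-\Omega$, and suppose $\|\Omega\nabla U\|\le R$ almost everywhere. For $b\sim\mathcal N(0,\sigma^2I_d)$,
\[
\E\tr\big(\Omega H(b)\Omega^TH(b)\big)\le R^2/\sigma^2 .
\]
\end{Lemm}
{\bf Proof.}
First let $U$ be smooth, with bounded derivatives of all positive orders. The field $u=\Omega\nabla U$ has Jacobian $\Omega H$ and zero divergence. Apply the formula $\E\langle b,F\rangle=\sigma^2\E\operatorname{div}F$ to $F=\langle b,u\rangle u$, and then to $F=\Omega Hu$. This gives
\[
0\le\E\langle b,u\rangle^2
=\sigma^2\E\|u\|^2+\sigma^2\E\langle b,\Omega Hu\rangle
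=\sigma^2\E\|u\|^2+\sigma^4\E\tr(\Omega H\Omega H).
\]
Since $\Omega^T=-\Omega$, this is the claim.

In general, convolve $U$ with a smooth, compactly supported probability density. This preserves convexity and the bound $R$. As the support shrinks, the Hessians converge to $H$ wherever $U$ has a second-order expansion. The integrand is the trace of a product of two positive semidefinite matrices, so it is nonnegative and Fatou's lemma applies. \hfill$\Box$

The following lemma can be viewed as an isolation lemma \cite{BV} for triangles. Its auxiliary function is in the spirit of the Lasry--Lions envelope \cite{LL}, with an area in place of a squared length.

\begin{Lemm}\label{L:area}
Let $D:\R^d\to\R\cup\{+\infty\}$ be proper and lower semicontinuous, with bounded domain. Let $\Omega^T=-\Omega$ satisfy $\|\Omega y\|\le R$ on this domain. Write $D_b=D+\langle b,\cdot\rangle$ and
\[
\omega(y^1,y^2,y^3)=\big|\langle y^1-y^3,\Omega(y^2-y^3)\rangle\big|.
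\]
Let $\tau>0$ and $b\sim\mathcal N(0,\sigma^2I_d)$. With probability at least $1-1250\,\tau^2R^2/\sigma^2$,
\begin{equation}\label{area}
\tau\,\omega(y^1,y^2,y^3)\le\frac13\sum_{k=1}^3\big(D_b(y^k)-\min D_b\big)
\qquad\text{for all }y^1,y^2,y^3.
\end{equation}
\end{Lemm}
{\bf Proof.}
For $v\in\R^2$ with $\|v\|\le1/5$, the weights $w(v)=(\frac13+v_1,\frac13+v_2,\frac13-v_1-v_2)$ are positive. Define
\[
U(b)=\max_{y^1,y^2,y^3,\ \|v\|\le1/5}
\Big\{-\sum_kw_k(v)D_b(y^k)+\tau\,\omega(y^1,y^2,y^3)\big(1-25\|v\|^2\big)\Big\}.
\]
The maximum is attained by upper semicontinuity and compactness. The function $U$ is a maximum of affine functions of $b$, whose negated slopes lie in the convex hull of the domain of $D$. Thus Lemma~\ref{L:gauss} applies to it.

Suppose \eqref{area} fails at $b$. Taking $v=0$ shows that $U(b)>-\min D_b$. Hence any maximizer has $\omega>0$ and $\|v\|<1/5$. Fix its three points, and put $\bar y=\sum_kw_k(v)y^k$ and $E=(y^1-y^3,\ y^2-y^3)\in\R^{d\times2}$.

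As a function of $v$, the expression in braces is a quadratic with Hessian $-50\tau\omega I$, and it is stationary at the maximizer. Therefore, for every $h$ and every small $e\in\R^2$,
\[
U(b+h)\ge U(b)-\langle h,\bar y+Ee\rangle-25\tau\omega\|e\|^2 .
\]
For small $h$ we may choose $e=-E^Th/(50\tau\omega)$, which yields
\[
U(b+h)\ge U(b)-\langle h,\bar y\rangle+\frac{\|E^Th\|^2}{100\tau\omega}.
\]
If $U$ has a second-order expansion at $b$, it follows that $H(b)\succeq EE^T/(50\tau\omega)$.

The map $H\mapsto\tr(\Omega H\Omega^TH)$ is monotone on positive semidefinite matrices. The matrix $E^T\Omega E$ is skew-symmetric with off-diagonal entries $\pm\omega$. Consequently
\[
\tr\big(\Omega H(b)\Omega^TH(b)\big)\ge\frac{2\omega^2}{(50\tau\omega)^2}=\frac1{1250\,\tau^2}
\]
at almost every $b$ where \eqref{area} fails. Lemma~\ref{L:gauss} and Markov's inequality complete the proof. \hfill$\Box$

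{\bf Proof of the theorem.}
For each agent $k$, define a skew-symmetric map on $\R^{np}$ by
\[
(\Omega_k\by)_k=\sum_{i\ne k}y_i,\qquad(\Omega_k\by)_i=-y_k\quad(i\ne k).
\]
On the domain of \eqref{dual}, $\|\Omega_k\by\|\le nB$. Choose $\tau^2=\eta\sigma^2/(1250n^3B^2)$. With probability at least $1-\eta$, inequality \eqref{area} holds for all $n$ maps. Assume this event.

Let $G(\by)\le g$ with $0<g<\infty$, and put ${\bf d}=\by-\by^*$ and $\bar d=\sum_id_i$. By \eqref{split}, $\|\bar d\|^2\le2nLg$ and $\psi_k(y_k)\le g$ for every $k$. Suppose that $\|d_k\|^2>8nLg$ for some $k$. Then
\[
\|\bar d\|<\tfrac12\|d_k\|,\qquad \epsilon\triangleq\frac{\sqrt{2mg}}{\|d_k\|}<\tfrac12 .
\]
Obtain $\by'$ from $\by^*$ by adding $\epsilon d_k$ to block $k$ only. Convexity of $\psi_k$ and \eqref{split} give
\[
G(\by')\le\epsilon g+\frac{\epsilon^2\|d_k\|^2}{2m}\le\tfrac32g .
\]
For the triangle $(\by,\by',\by^*)$, the right side of \eqref{area} is thus at most $g$. With $\Omega=\Omega_k$,
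\[
\omega(\by,\by',\by^*)=\epsilon\,|\langle d_k-\bar d,d_k\rangle|
\ge\tfrac\epsilon2\|d_k\|^2=\sqrt{mg/2}\;\|d_k\| .
\]
So \eqref{area} gives $\|d_k\|^2\le2g/(m\tau^2)=2500n^2\mu\Lambda^2g/\eta$.

In either case $\|d_k\|^2\le Kg/n$. Summing over $k$ and letting $g\downarrow G(\by)$ proves \eqref{growth}. \hfill$\Box$

\subsubsection{Proof of Theorem \ref{T:rate}}

Once \eqref{growth} is known, both parts follow from standard estimates \cite{Nes,Tseng,Shi}. We give them in full.

{\bf Proof of part (i).}
Consider one cycle, and let $\phi(x)=\max_\by\{\mathcal L(x,\by)-\frac\gamma2\|\by-\hat\by\|^2\}$. This function is convex and $M$-smooth. At $u^k$ the maximizer is $\bg^k$, and $\nabla\phi(u^k)=\sum_i(\nabla s_i(u^k)+g_i^k)$. The tangent plane $\ell_k$ of $\phi$ at $u^k$ satisfies $\ell_k\le\phi$ and $\ell_k\le\mathcal L(\cdot,\bg^k)$.

With $S_k=k(k+1)/2$, smoothness and the definition of $z^k$ give, for every $x$,
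\begin{align*}
S_k\phi(\bar x^k)&\le S_{k-1}\phi(\bar x^{k-1})+k\ell_k(z^k)+M\|z^k-z^{k-1}\|^2\\
&=S_{k-1}\phi(\bar x^{k-1})+k\ell_k(x)+M\|x-z^{k-1}\|^2-M\|x-z^k\|^2 .
\end{align*}
Sum over $k$, and use the concavity of $\mathcal L$ in $\by$ together with $T^2\ge64M/m$. We obtain
\begin{equation}\label{cycle}
\phi(\bar x^T)\le\mathcal L(x,\bar\by)+\tfrac m{32}\|x-\hat x\|^2 .
\end{equation}
Let $x$ minimize $\mathcal L(\cdot,\bar\by)$, so that $\mathcal L(x,\bar\by)=f(x^*)-G(\bar\by)$. Since $\mathcal L(x^*,\bar\by)\le f(x^*)$, strong convexity gives $\|x-x^*\|^2\le2G(\bar\by)/m$. Taking $\by=\by^*$ in the definition of $\phi$ gives
\[
\phi(\bar x^T)\ge f(x^*)+\tfrac m2\|\bar x^T-x^*\|^2-\tfrac\gamma2\|\hat\by-\by^*\|^2 .
\]
Substituting these estimates into \eqref{cycle} yields
\[
\tfrac m2\|\bar x^T-x^*\|^2+\tfrac78G(\bar\by)
\le\tfrac m{16}\|\hat x-x^*\|^2+\tfrac1{8K}\|\hat\by-\by^*\|^2 .
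\]
By \eqref{growth}, each cycle divides $\|\hat x-x^*\|^2+\|\hat\by-\by^*\|^2/(mK)$ by at least $4$. Initially this quantity is at most $R_\eta^2$, because $mK\ge B^2/(\eta\sigma^2)$. The bound on $T$ follows from $(L+4K)/\mu\le33n^2\kappa+10^4n^3\Lambda^2/\eta$. \hfill$\Box$

{\bf Proof of part (ii).}
Below, $C$ denotes constants that depend only on $A,\alpha,\mu,L$. Let $\bx^*=(x^*,\dots,x^*)$ and $\bnu^*=-\alpha(\nabla{\bf s}(\bx^*)+\by^*)$. Then \eqref{push} becomes
\begin{equation}\label{err}
\bar A(\bx^{t+1}-\bx^t)+(\bnu^{t+1}-\bnu^*)
+\alpha\big(\nabla{\bf s}(\bx^t)-\nabla{\bf s}(\bx^*)\big)+\alpha(\bg^{t+1}-\by^*)=0 .
\end{equation}
The blocks of $\bnu^t-\bnu^*$ sum to zero, so this vector lies in the range of $I-\bar A$. Let $Q$ be the pseudoinverse of $I-\bar A$, and put
\begin{align*}
V_t&=\|\bx^t-\bx^*\|_{\bar A}^2+\|\bnu^t-\bnu^*\|_Q^2,\\
\Delta_t&=\|\bx^{t+1}-\bx^t\|^2+\|\bx^{t+1}-\bx^*\|^2+\langle\bg^{t+1}-\by^*,\bx^{t+1}-\bx^*\rangle .
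\end{align*}
The last term is nonnegative by monotonicity. Smoothness and strong convexity give
\[
2\langle\nabla{\bf s}(\bx^t)-\nabla{\bf s}(\bx^*),\bx^{t+1}-\bx^*\rangle
\ge\mu\|\bx^{t+1}-\bx^*\|^2-L\|\bx^{t+1}-\bx^t\|^2 .
\]
Take the inner product of \eqref{err} with $2(\bx^{t+1}-\bx^*)$. Using $\bnu^{t+1}-\bnu^t=(I-\bar A)(\bx^{t+1}-\bx^*)$ and $\alpha L<\lambda_{\min}(\bar A)$, we get $\Delta_t\le C(V_t-V_{t+1})$.

Summing the blocks of \eqref{err} gives $\|\sum_i(g_i^{t+1}-y_i^*)\|^2\le C\Delta_t$. Moreover $x_i^{t+1}-x^*\in\partial\psi_i(g_i^{t+1})$, so $\sum_i\psi_i(g_i^{t+1})\le\Delta_t$. By \eqref{split} and \eqref{growth}, $\|\bg^{t+1}-\by^*\|^2\le CK\Delta_t$. Equation \eqref{err} now bounds $\bnu^{t+1}-\bnu^*$, and therefore
\[
V_{t+1}\le C(1+K)(V_t-V_{t+1}).
\]
Since $1+K\le C(1+\Lambda^2/\eta)$, the stated factor follows. \hfill$\Box$

\section{Conclusion}\label{S:end}

With strongly convex smooth parts, bounded subgradients do support a dimension-free linear rate of the kind sought in \cite{ZHW}, once the nonsmooth terms are shifted by independent Gaussian vectors. For fixed $n$, $\kappa$ and confidence level, the best factor that oblivious span methods can guarantee from all starting pairs is $1-\Theta(\mu\sigma/B)$.

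Three gaps remain. For unrestricted algorithms, our lower bound is only $\Omega(\sqrt\Lambda)$, against an upper bound of $O(\Lambda)$ iterations per digit. The upper and lower bounds depend differently on $n$. Finally, the rate on general directed networks is attained by \eqref{alg}, which uses exact sums and tuned parameters. For PG-ExtraPush itself, we have proved a dimension-free rate only with symmetric mixing.

\end{document}
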